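# Identifying long-term causal effects from the shape of a short-term dose–response curve, with an arbitrary hidden confounder and Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments usually end before the outcomes of interest can be measured, and the observational records that contain those outcomes are usually confounded. Van Goffrier, Maystre and Gilligan-Lee showed how to combine the two sources when a hidden confounder acts linearly on treatment, mediator and outcome. We study their causal structure with an arbitrary confounder and an arbitrary outcome mechanism, and without proxies. We keep their assumptions that the treatment acts only through the mediator, and that treatment and mediator each contain independent additive Gaussian noise. A unit's short-term response is a bounded multiple of a common dose–response curve, which the experiment measures.

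We prove that this curve alone decides whether long-term effects are identified, and we give an exact criterion. Nonconstant linear curves fail the criterion. Any continuous curve plus an arbitrarily small Matérn-type Gaussian perturbation almost surely satisfies it. If the unperturbed curve and the outcome are bounded and the treatment has exponential tails, an explicit estimator then has error $n^{-1/2+o(1)}$. It uses $n$ observational units and a designed experiment on $O(n\log^3n)$ units, and the exponent is optimal. In contrast, for nonconstant curves that are bounded and analytic in a strip, no polynomial rate is attainable at almost any dose.

## 1 Introduction

Many decisions depend on effects that take years to appear. A randomised experiment can quickly show how a treatment $X$ moves a short-term mediator $M$. The link from $M$ to a long-term outcome $Y$ must then be learned from historical data, where an unobserved variable $W$ may influence all three quantities.

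Van Goffrier et al. (2023) call this structure the confounded-mediator model (CMM). They ask how far experimental knowledge of the first stage can be carried into the second. They construct an instrument for linear equations with no intercepts and a confounder of nonzero mean. When the confounder enters the first two equations polynomially, their bias result applies in the limit of vanishing treatment noise. The outcome equation is linear throughout. Other approaches to the problem need proxies of $W$, or assumptions that tie long-term confounding to short-term confounding.

Can the experiment be carried forward when nothing is assumed about the dimension of the confounder or about how it interacts with the mediator to produce the outcome? We answer this question for continuous treatments, in the model

$$X=d(W)+u_X,\qquad M=g(W)\,c(X)+\epsilon(W)+u_M,\qquad Y=f(M,W,u_Y). \tag{1}$$

Here $u_X,u_M$ are independent Gaussian noises of unknown variance, $g$ is bounded, and $c$ is the short-term dose–response curve. The mediator may be scalar or vector-valued.

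The idea is that the Gaussian noise makes a certain counterfactual response surface an entire function. The observational data reveal this surface along the graph of $c$, whereas a long-term effect is its integral along a horizontal line. The problem becomes one of passing from the curve to the line. Analytic continuation is usually very unstable. Our main finding is that for almost every curve drawn from standard Gaussian process laws it loses no power of the sample size.

Our contributions are:

1. A necessary and sufficient condition on $c$ for identification in model (1). When it fails, identification fails at every model with a nondeterministic binary outcome (Theorem 1).
2. An estimator with error $n^{-1/2+o(1)}$ under a growth and eigenvalue condition on $c$. It requires a bounded outcome, tail conditions, and an experiment at chosen doses (Theorem 2).
3. A proof that this condition holds almost surely for a bounded continuous curve plus a Matérn-type Gaussian process of any finite smoothness and any amplitude (Theorem 3). This is the main technical result.
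4. A lower bound that rules out polynomial rates, at almost every dose, for nonconstant curves that are bounded and analytic in a strip (Theorem 4).

## 2 Related work

**Estimating long-term causal effects.** The surrogate index of Athey et al. (2019) and the latent unconfoundedness condition of Athey et al. (2020) generally fail when one hidden variable affects all three stages. Imbens et al. (2022) allow such a variable, using three sequential groups of short-term outcomes and completeness conditions. Ghassami et al. (2022) use equi-confounding, a bespoke instrument or a proxy. Hung and Chen (2026) use proxies, as do Guo et al. (2026) for the front-door graph with a confounded mediator. We need no proxy, no completeness assumption and no outcome model. The settings are not nested, since these works cover binary treatments and several allow direct effects.

**Identification from noise and roughness.** The closest idea is due to Eckles et al. (2020). They use exogenous noise in a running variable to balance a latent confounder across a treatment threshold, and they observe that surplus noise can be absorbed into the latent variable. We borrow both points. Their assignment rule takes two values, whereas we must recover a continuum of counterfactuals from one curve. Regression kink designs (Card et al., 2015) exploit a first stage that is less smooth than the confounding. So does work on spatial confounding (Paciorek, 2010; Huang, 2026). We know of no earlier exact criterion or near-parametric rate for the CMM with an unrestricted outcome mechanism.

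**Polynomials on thin sets.** Pluripotential theory studies when a set controls the polynomials around it; see Brudnyi and Yomdin (2013). Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar, and Coman et al. (2005) proved pluripolarity for quasianalytic graphs. Our eigenvalue bound for random curves combines two known tools. One is the weighted $\bar\partial$ method of Hörmander, as used by Bombieri (1970) and Demailly (1992). The other is local nondeterminism of Gaussian processes (Berman, 1973; Pitt, 1978).

## 3 Methods

We first define the model and, as a warm-up, reduce the causal question to one about entire functions. This gives the identification criterion. We then construct the estimator, show that its hypothesis holds for almost every Gaussian curve, and give the lower bound for analytic curves. The longer proofs are in the appendices.

### 3.1 Setting up the problem

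Let $X\in\mathbb R$, $M\in\mathbb R^q$ and $p=q+1$. A *model* is a system (1) with the following properties.

- $W$, $u=(u_X,u_M)$ and $u_Y$ are independent. The variables $W$ and $u_Y$ take values in arbitrary measurable spaces, and all functions are measurable.
- $u\sim N(0,\sigma^2I_p)$ for some unknown $\sigma>0$.
- $c:\mathbb R\to\mathbb R^q$ is continuous.
- $g(W)$ is a bounded $q\times q$ matrix that is invertible with positive probability. We normalise $\mathbb E g(W)=I$ and $\mathbb E\epsilon(W)=0$.

Equal noise variances cost no generality. A nondegenerate Gaussian vector is an isotropic one plus an independent remainder, and the remainder can be placed in $W$. The same applies to any further non-Gaussian noise. Thus (1) contains the linear and partial linear CMMs of Van Goffrier et al.

Write $M(x)$ and $Y(x)$ for the variables under $\mathrm{do}(X=x)$. Then $c(x)=\mathbb E M(x)$, and the target is

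$$\theta(x_0)=\mathbb E\,Y(x_0).$$

Two models are *equivalent* if they give the same law of $(X,M,Y)$ and the same law of $M(x)$ for every $x$. Equivalent models share the curve $c$, but need not share $\sigma$.

### 3.2 Warm-up: a surface observed along one curve

Let $\mathcal E$ be the set of entire functions $F$ on $\mathbb C^p$ that satisfy $|F(z)|\le Ne^{A|z|^2}$ for some $N,A$. Write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density. For $|f|\le1$ and $\gamma\in\mathbb R^q$, define

$$\eta(\gamma,w)=\mathbb E f\big(g(w)\gamma+\epsilon(w)+u_M,\,w,\,u_Y\big),\qquad H(x,\gamma)=\mathbb E\big[\varphi_\sigma(x-d(W))\,\eta(\gamma,W)\big].$$

Up to the density of $X$, the surface $H$ is the mean outcome of units that select dose $x$ but receive the short-term response $\gamma$.

**Lemma 1.** *Suppose $|f|\le 1$. Then $|H(\cdot,\gamma)|$ is bounded by the density of $X$. For every bounded measurable $\omega$,*

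$$\mathbb E[\omega(X)Y]=\int\omega(x)H(x,c(x))\,dx,\qquad \theta(x_0)=\int H(x,c(x_0))\,dx. \tag{2}$$

*Moreover $H\in\mathcal E$, and its Taylor coefficients $h_\alpha$ at any real point satisfy*

$$\sum_{|\alpha|=r}|h_\alpha|\le C_0^{\,r+1}/\sqrt{r!}, \tag{3}$$

*where $C_0$ depends only on $q$ and on upper bounds for $1/\sigma$ and $\|g\|$.*

*Proof.* The first claim and (2) follow by conditioning on $(W,X)$.

Fourier inversion gives $\|\varphi_\sigma^{(i)}\|_\infty\le\sigma^{-i-1}\sqrt{i!}$. The $L^2$ norm of the Hermite polynomials gives $\|\varphi_\sigma^{(i)}\|_1\le\sigma^{-i}\sqrt{i!}$. The function $\eta(\cdot,w)$ is the Gaussian convolution of a function bounded by one, composed with an affine map. Hence $|\partial^\alpha H|\le C^{r+1}\sqrt{r!}$ on $\mathbb R^p$ for $|\alpha|=r$.

Since $\sum_{|\alpha|=r}1/\alpha!=p^r/r!$, this proves (3) and shows that the Taylor series converges to $H$ everywhere. By Cauchy–Schwarz, $|H(z)|\le\sqrt2\,C_0e^{C_0^2|z|^2}$. ∎

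So the data give $H$ on the graph of $c$, and we need it on the line $\mathbb R\times\{c(x_0)\}$.

### 3.3 An exact criterion for identification

Say that $c$ *determines* the dose $x_0$ if every $F\in\mathcal E$ that vanishes on the graph $\{(x,c(x)):x\in\mathbb R\}$ also vanishes on $\mathbb R\times\{c(x_0)\}$.

Lemma 1 makes this condition sufficient. It is also necessary, even though the data contain the whole joint law of $(X,M,Y)$. For binary $Y$, put $\mu(m,w)=\mathbb P(f(m,w,u_Y)=1)$.

**Theorem 1.** *Fix a continuous curve $c$ and a dose $x_0$.*

*(a) If $c$ determines $x_0$, then equivalent models with curve $c$ have the same law of $Y(x_0)$.*

*(b) If it does not, then every model with curve $c$, binary outcome and $0<\mu<1$ is equivalent to a model with a different $\theta(x_0)$. Given any $x_1$ with $c(x_1)\ne c(x_0)$, the second model can be chosen to leave $\theta(x_1)$ unchanged.*

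*Proof.* (a) Replace $Y$ by the indicator of an arbitrary event for $Y$. Let $H,H'$ be the surfaces of two equivalent models. By (2) and continuity, $H-H'\in\mathcal E$ vanishes on the graph. It therefore vanishes on the line, and (2) gives the claim.

Part (b) is proved in Appendix A. ∎

In particular, when $c(x_0)\ne c(x_1)$, the contrast $\theta(x_0)-\theta(x_1)$ is identified throughout the model class exactly when $c$ determines both doses.

### 3.4 A two-sample estimator

The estimator regresses locally on polynomials in $(X,c(X))$ and then sets the second argument to $c(x_0)$.

Let $v(t,\gamma)$ be the vector of monomials of total degree at most $K$ in $(t,\gamma)\in\mathbb R^p$. For each integer $j$, define

$$G_j=\int_0^1 vv^\top\big(t,c(j+t)\big)\,dt,\qquad b_j=\mathbb E\big[Y\,\mathbf 1\{j\le X<j+1\}\,v(X-j,c(X))\big],$$

and let $e=\int_0^1v(t,c(x_0))\,dt$.

These quantities involve $c$ only through monomials. A monomial of degree $r$ in $c(x)$ has an unbiased *product estimate*: give dose $x$ to $r$ experimental units and multiply the relevant coordinates of their mediators, taking one factor from each unit. No smoothing of $c$ is needed.

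> **Algorithm 1.**
>
> **Input:** $n$ independent observational pairs $(X_i,Y_i)$, a dose $x_0$, and access to fresh experimental units.
>
> **Output:** an estimate of $\theta(x_0)$.
>
> 1. Set $K=\lfloor\log n/\log\log n\rfloor$. Use the windows $[j,j+1)$ with $-K^2\le j<K^2$.
> 2. For each $X_i$ in a window, give dose $X_i$ to $K$ units. Form the sample averages $\hat b_j$ using product estimates.
> 3. In each window draw $n$ uniform doses and give each to $2K$ units. Form $\hat G_j$ in the same way.
> 4. Give dose $x_0$ to $n$ groups of $K$ units, and form $\hat e$.
> 5. Return $\hat\theta=\sum_j\hat e^\top\hat G_j^{-1}\hat b_j$, clipped to $[-1,1]$. Return $0$ if some $\hat G_j$ is singular.

The algorithm uses $O(n\log^3n)$ experimental units. It does not need $\sigma$, or the mediator in the observational sample.

Call $c$ *thick* if $|c(x)|=o(\log|x|)$ as $|x|\to\infty$ and, for every $\delta>0$,

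$$\min_{|j|\le K^2}\lambda_{\min}(G_j)\ge K^{-\delta K}\quad\text{for all large }K. \tag{4}$$

Let $\mathcal M(c,\Gamma)$ be the class of models with curve $c$ such that

$$|f|\le1,\quad \sigma\ge1/\Gamma,\quad \|g\|\le\Gamma,\quad \mathbb E e^{|X|/\Gamma}\le\Gamma,\quad \mathbb E|\epsilon(W)+u_M|^2\le\Gamma.$$

**Theorem 2.** *If $c$ is thick, then for every $\Gamma$ and $x_0$,*

$$\sup_{\mathcal M(c,\Gamma)}\mathbb E\big(\hat\theta-\theta(x_0)\big)^2\le n^{-1+o(1)},$$

*where the $o(1)$ depends on $c,\Gamma,x_0$. If the class is nonempty, no estimator has worst-case mean squared error $o(1/n)$, however large the experiment.*

*Proof.* We have $K\log K\sim\log n$. Let $\Lambda$ denote a factor $K^{o(K)}=n^{o(1)}$ that is uniform over the class and may change from line to line.

For large $K$, $|c|\le\log K$ on all windows and at $x_0$. The dimension of $v$, the number of windows, and the size of $v$ at these arguments are all at most $\Lambda$. So are $|e|$ and $|b_j|$. By (4), $\|G_j^{-1}\|\le\Lambda$.

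*Approximation error.* Let $h_j$ collect the Taylor coefficients of $H$ at $(j,0)$ up to degree $K$. For $t\in[0,1]$ and $|\gamma|\le\log K$, (3) gives

$$|H(j+t,\gamma)-v(t,\gamma)^\top h_j|\le\sum_{r>K}\frac{C_0^{r+1}(\log K)^r}{\sqrt{r!}}\le K^{-K/2+o(K)}\le\Lambda n^{-1/2}.$$

By (2), $|b_j-G_jh_j|\le\Lambda n^{-1/2}$. Hence

$$\Big|e^\top G_j^{-1}b_j-\int_j^{j+1}H(x,c(x_0))\,dx\Big|\le\Lambda n^{-1/2}.$$

The integral of $|H(\cdot,c(x_0))|$ outside the windows is at most $\mathbb P(|X|\ge K^2)\le\Gamma e^{-K^2/\Gamma}=o(1/n)$. Therefore $\bar\theta=\sum_je^\top G_j^{-1}b_j$ is within $\Lambda n^{-1/2}$ of $\theta(x_0)$.

*Sampling error.* Each product estimate has at most $2K$ independent factors, so its second moment is at most $(C\log^2K)^{2K}\le\Lambda$. Thus

$$\Delta=|\hat e-e|+\sum_j\big(|\hat b_j-b_j|+\|\hat G_j-G_j\|\big)\quad\text{satisfies}\quad\mathbb E\Delta^2\le\Lambda/n.$$

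Consider the event $\Delta\le\frac12\min\{1,\min_j\lambda_{\min}(G_j)\}$. On it, $\|\hat G_j^{-1}\|\le2\|G_j^{-1}\|$, and the unclipped estimate is within $\Lambda\Delta$ of $\bar\theta$. Clipping cannot increase the distance to $\theta(x_0)$. By Markov's inequality, the complementary event has probability at most $\Lambda/n$, and on it the error is at most $2$. This proves the upper bound.

For the lower bound, let $Y$ be an independent coin with unknown bias. ∎

### 3.5 Almost every Gaussian curve is thick

Condition (4) says that no normalised polynomial of degree $K$ is very small along the curve. For a curve with many derivatives, one might expect local polynomial approximations to violate it. The next theorem shows that they almost surely do not.

Call $\xi:\mathbb R\to\mathbb R^q$ *Matérn-type* if its coordinates are independent, centred, stationary Gaussian processes with continuous paths, whose spectral densities are at least $a(1+|\omega|)^{-s}$ for some $a,s>0$. This includes Matérn processes of every finite smoothness, length scale and positive amplitude.

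**Theorem 3.** *Let $c=c_0+\xi$, where $c_0$ is a fixed continuous curve and $\xi$ is Matérn-type.*

*(a) If $c_0$ is bounded, then $c$ is almost surely thick.*

*(b) For any $c_0$, the curve $c$ almost surely determines every dose.*

The proof is in Appendix B. The exceptional null set concerns only the curve. Once $c$ is drawn, the confounder and the outcome mechanism may be chosen adversarially with full knowledge of it.

### 3.6 Analytic curves

Some roughness is necessary for a polynomial rate.

**Theorem 4.** *Let $c$ be nonconstant and extend to a bounded holomorphic map on a strip $|\operatorname{Im}x|<s_0$. There is a constant $\Gamma$, depending only on $q$, such that the following holds for almost every $x_0$ and all large $n$. Every estimator based on $n$ observational units and an unlimited experiment satisfies*

$$\sup_{\mathcal M(c,\Gamma)}\mathbb E\big(\hat\theta-\theta(x_0)\big)^2\ge\exp\big(-(\log n)^{9/10}\big).$$

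The proof is in Appendix C.

## 4 Examples

We illustrate the three regimes with scalar mediators. The examples are exact, and we report no numerical experiments.

### 4.1 Linear and logistic curves: not identified

Suppose $c=c_1/c_2$ is nonconstant, where $c_1,c_2$ are entire with growth $O(e^{A|z|^2})$. Then $F(x,\gamma)=\gamma c_2(x)-c_1(x)$ vanishes on the graph and on no horizontal line, so no dose is determined. This covers linear, polynomial, logistic and probit curves. With a linear first stage, further restrictions such as those of Van Goffrier et al. are therefore unavoidable.

### 4.2 The Gompertz curve: identified, but slowly

Let $c(x)=\exp(-e^{-x})$, and let $F\in\mathcal E$ vanish on its graph. Then $F(z,c(z))=0$ on $\mathbb C$. For $\gamma\in(0,1)$, the function $F(\cdot,\gamma)$ vanishes at $-\operatorname{Log}(-\log\gamma+2\pi ik)$ for every integer $k$.

The disc of radius $r$ contains exponentially many of these points, while Jensen's formula allows a nonzero function of this growth only $O(r^2)$ zeros. Hence $F\equiv0$, and every dose is determined. However, $|c|\le1$ on $|\operatorname{Im}x|<\pi/2$, so Theorem 4 applies.

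### 4.3 A perturbed logistic curve: nearly parametric

Add a Matérn process of any amplitude to a logistic curve. By Theorems 1–3, almost surely every dose is identified and Algorithm 1 has error $n^{-1/2+o(1)}$ on every class $\mathcal M(c,\Gamma)$.

The experiment is still needed. Take $g=1$ and put $c'(x)=c(x)+\lambda(x-\mathbb EX)$. Then

$$M=c'(X)+\big[\epsilon(W)-\lambda(d(W)-\mathbb EX)\big]+(u_M-\lambda u_X).$$

After surplus noise is moved into $W$, this is a model with curve $c'$ and the same observational law. Its mediator under $\mathrm{do}(X=x_0)$ is shifted by $\lambda(x_0-X)$, which in general changes $\theta(x_0)$.

## 5 Conclusion

In the Gaussian-noise CMM (1), the short-term dose–response curve decides whether an experiment can be carried forward to a long-term outcome. For almost every Matérn-type perturbation of a bounded curve, this can be done at nearly the parametric rate. Beyond boundedness and tail conditions, the confounder and the outcome mechanism are unrestricted.

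The results have clear limits. They need a continuous treatment, no direct effect, the first-stage form in (1), and a Gaussian noise component. The rate is asymptotic and is not uniform in $c$, since thick curves lie arbitrarily close, on compact sets, to unidentified ones. We make no claim about accuracy at moderate sample sizes. The exact size of the $n^{o(1)}$ factor and the rate for linearly growing curves remain open.

## References

- Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
- Athey, S., Chetty, R. and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
- Berman, S. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.
- Bombieri, E. (1970). Algebraic values of meromorphic maps. *Invent. Math.* 10.
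- Brudnyi, A. and Yomdin, Y. (2013). Norming sets and related Remez-type inequalities. arXiv:1312.6050.
- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Card, D., Lee, D., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83.
- Coman, D., Levenberg, N. and Poletsky, E. (2005). Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.* 18.
- Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1.
- Diederich, K. and Fornæss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* 49.
- Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
- Ghassami, A., Yang, A., Richardson, D., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.
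- Guo, H., Wen, B. Y. and Shpitser, I. (2026). Proximal identification and estimation in front-door causal structures with unobserved confounding of the mediator. arXiv:2607.10515.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
- Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index. arXiv:2601.17712.
- Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.
- Paciorek, C. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.
- Pitt, L. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
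- Van Goffrier, G., Maystre, L. and Gilligan-Lee, C. (2023). Estimating long-term causal effects from short-term experiments and long-term observational data with unobserved confounding. *CLeaR*; arXiv:2302.10625.

## Appendix A: Perturbing the outcome mechanism

The next lemma turns a function in $\mathcal E$ into a change of outcome mechanism. It inverts Gaussian smoothing by an imaginary shift, a device used in measurement-error models (Stefanski, 1989).

Fix a model with binary outcome and $0<\mu<1$. Choose $R$ so large that

$$S=\big\{(m,w):\ |m|,\,|d(w)|,\,|\epsilon(w)|,\,\|g(w)^{-1}\|\le R,\quad 1/R\le\mu(m,w)\le1-1/R\big\}$$

has positive measure under the product of Lebesgue measure and the law of $W$.

**Lemma 2.** *For each $A>0$ there are $\lambda,\tau>0$ and $\beta\ge\sigma^{-2}$ with the following property. Let $F$ be entire, real on $\mathbb R^p$, and bounded by $Ne^{A|z|^2}$. Then there is a model with noise level $\tau$, the same variables $X$ and $M(x)$, and a binary outcome $Y'$ such that, for all $x$,*

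$$\mathbb E[Y'(x)-Y(x)\mid W,u]=\frac\lambda N\,\mathbf 1_S(M(x),W)\,\frac{e^{-\beta|u|^2}}{\varphi_\sigma(u)}\,F(X,c(x)). \tag{5}$$

*Here $X=d(W)+u_X$ is the naturally selected dose. The identity also holds for the observed outcomes, with $x=X$.*

*Proof.* For $(m,w)\in S$ and $z=(z_X,z_M)\in\mathbb C^p$, put

$$\Psi_{m,w}(z)=F\big(d(w)+z_X,\ g(w)^{-1}(m-\epsilon(w)-z_M)\big)\,e^{-\beta\sum_i z_i^2}.$$

The first factor is bounded by $Ne^{A'(1+|z|^2)}$, where $A'$ depends only on $A$ and $R$. Take $\beta=A'+\sigma^{-2}$. Then

$$|\Psi_{m,w}(z)|\le Ne^{A'}\exp\big(-\sigma^{-2}|\operatorname{Re}z|^2+(A'+\beta)|\operatorname{Im}z|^2\big). \tag{6}$$

Choose $\tau$ with $\tau^2<\sigma^2/2$ and $(A'+\beta)\tau^2<1/2$. Write $u=V+\tau Z'$, where $V\sim N(0,(\sigma^2-\tau^2)I)$ has density $\varphi_V$ and $Z'$ is an independent standard Gaussian vector. With $Z$ another standard Gaussian vector, define

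$$T_{m,w}(y)=\mathbb E\,\Psi_{m,w}(y+i\tau Z),\qquad y\in\mathbb R^p.$$

This is real, by the symmetry of $Z$. By (6), $|T_{m,w}|\le CN\varphi_V$ with $C$ independent of $F,m,w$.

The law of $iZ-Z'$ is invariant under multiplication by unit complex numbers. The mean value property, with (6) ensuring integrability, therefore gives

$$T_{m,w}*\varphi_\tau=\Psi_{m,w}\quad\text{on }\mathbb R^p.$$

Take $(W,V)$ as the new confounder and $\tau Z'$ as the new noise. This leaves $X$ and $M(x)$ unchanged. Give $Y'$ the success probability

$$\mu'(m,w,y)=\mu(m,w)+\frac\lambda N\,\mathbf 1_S(m,w)\,\frac{T_{m,w}(y)}{\varphi_V(y)},\qquad\lambda=\frac1{CR},$$

which lies in $[0,1]$.

Given $(W,u)$, the mediator is fixed and $V$ has density $\varphi_V(y)\varphi_\tau(u-y)/\varphi_\sigma(u)$. The conditional mean of $T_{m,W}(V)/\varphi_V(V)$ is therefore $\Psi_{m,W}(u)/\varphi_\sigma(u)$. At $m=M(x)$, the argument of $F$ in $\Psi_{m,W}(u)$ is $(X,c(x))$. At $m=M$ it is $(X,c(X))$. ∎

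**Proof of Theorem 1(b).** Take $F\in\mathcal E$ that vanishes on the graph but not on $\mathbb R\times\{c(x_0)\}$. Replace it by $F(z)\overline{F(\bar z)}$, so that $F\ge0$ on $\mathbb R^p$. If $x_1$ is given, multiply also by $\sum_i(\gamma_i-c_i(x_1))^2$. Apply Lemma 2.

With $x=X$, the right side of (5) vanishes. Hence $\mathbb E[Y'\mid X,M]=\mathbb E[Y\mid X,M]$, and the two models are equivalent. With $x=x_1$ it also vanishes.

With $x=x_0$ it is nonnegative. Given $W$, the pair $(X,M(x_0))$ has an everywhere positive density, and $F(\cdot,c(x_0))>0$ almost everywhere. Its expectation is therefore strictly positive, so $\theta'(x_0)>\theta(x_0)$. ∎

## Appendix B: Polynomials on random curves

The proof of Theorem 3 has two parts. First, the set where a polynomial of high degree is very small lies, up to a tiny volume, in a sublevel set of a polynomial of bounded degree. Second, a random curve is so unlikely to spend much time in either set that a union bound over all polynomials is possible.

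Polynomials here have complex coefficients. Let $\|P\|$ be the maximum of $|P|$ on the closed unit polydisc in $\mathbb C^p$. This dominates the Euclidean norm of the coefficients. If $\deg P\le K$, the maximum principle gives

$$|P(z)|\le\|P\|\max(1,|z|_\infty)^K. \tag{7}$$

Put $R_K=[0,1]\times[-\log K,\log K]^q$. We use two published results.

**Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). If $\phi$ is plurisubharmonic on $\mathbb C^p$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\phi}<\infty$, then $\bar\partial\psi=\alpha$ has a solution with

$$\int|\psi|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\phi}.$$

**Remez inequality** (Brudnyi and Ganzburg, 1973). For a convex body $U\subset\mathbb R^p$, a measurable $E\subset U$ of positive volume, and a real polynomial $Q$ of degree at most $k$,

$$\sup_U|Q|\le\big(4p\operatorname{vol}U/\operatorname{vol}E\big)^k\sup_E|Q|.$$

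### B.1 Reducing the degree

**Lemma 3.** *Fix an integer $k\ge1$. For all large $K$ and every $P$ with $\deg P\le K$ and $\|P\|=1$, there is a polynomial $Q$ with $\deg Q\le k+p+2$ and $\|Q\|=1$ such that*

$$|Q(z)|\le K^{2p+5}\max_{|z'-z|\le1/K}|P(z')|^{k/K}\qquad\text{for }|z|\le K.$$

The important feature is that the exponent $2p+5$ does not depend on $k$.

*Proof.* Take $K\ge k$. Constants $C$ depend only on $p$.

Choose $z_0$ in the polydisc with $|P(z_0)|=1$. By (7) and Cauchy's estimate, $|\nabla P|\le CK$ within distance $1/K$ of the polydisc. So $|P|\ge1/2$ on the ball of radius $r=K^{-2}$ about $z_0$. Let $\chi$ be a smooth cutoff supported in this ball, equal to one on the concentric ball of radius $r/2$, with $0\le\chi\le1$ and $|\bar\partial\chi|\le C/r$.

Use the plurisubharmonic weight

$$\phi=\frac{2k}K\log|P|+2p\log|z-z_0|.$$

Then $\int|\bar\partial\chi|^2e^{-\phi}\le Cr^{-2}=CK^4$. Let $\psi$ be Hörmander's solution of $\bar\partial\psi=\bar\partial\chi$.

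The function $Q_0=\chi-\psi$ is entire, so $\psi$ is continuous. Since $e^{-\phi}$ is not integrable near $z_0$, we have $\psi(z_0)=0$ and hence $Q_0(z_0)=1$. Using $|z-z_0|^{2p}\le C(1+|z|^2)^p$, we obtain

$$\int|Q_0|^2\,|P|^{-2k/K}(1+|z|^2)^{-p-2}\le CK^4.$$

The sub-mean-value inequality on a ball of radius $1/K$ now gives, for all $z$,

$$|Q_0(z)|\le CK^{p+2}(1+|z|)^{p+2}\max_{|z'-z|\le1/K}|P(z')|^{k/K}.$$

By (7) and Liouville's theorem, $Q_0$ is a polynomial of degree at most $k+p+2$. Since $\|Q_0\|\ge1$, we may take $Q=Q_0/\|Q_0\|$. ∎

### B.2 Sublevel sets

**Lemma 4.** *For every $\delta>0$ and $A\ge1$ there is an integer $k'$ such that the following holds for all large $K$. For each $P$ with $\deg P\le K$ and $\|P\|=1$, there is $Q$ with $\deg Q\le k'$ and $\|Q\|=1$ for which*

$$E_P=\{z\in R_K:\ |Q(z)|\ge1/K,\ |P(z)|<K^{-\delta K}\}$$

*has volume at most $K^{-A}$.*

*Proof.* Put $A_1=A+p+3$. We first prove a one-variable estimate.

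Let $\pi$ have degree at most $K$, with $|\pi(0)|\ge K^{-\rho K}$ and $|\pi|\le K^{\rho K}$ on the unit disc. Assume $K\ge16$ and $K^\rho\ge2$. By Jensen's formula, at most $4\rho K$ of its roots $\zeta_i$ have modulus at most $K^{-1/2}$.

Suppose $|\zeta|\le2/K$ and $\zeta$ is at distance at least $K^{-A_1}$ from every root. In the product $\pi(\zeta)=\pi(0)\prod_i(1-\zeta/\zeta_i)$, each of those roots contributes a factor of modulus at least $K^{-A_1}$. Each other root contributes at least $1/2$. Hence

$$|\pi(\zeta)|\ge K^{-\rho K}\,2^{-K}\,K^{-4A_1\rho K}\ge K^{-6A_1\rho K}. \tag{8}$$

Now set $\rho_0=\delta/(6A_1)^p$, fix $k\ge(2p+6)/\rho_0$, and take $Q$ from Lemma 3. Put $k'=k+p+2$. Cover $R_K$ by at most $K^{p+1}$ cubes of side $1/K$.

Consider a cube containing a point $z\in R_K$ with $|Q(z)|\ge1/K$. Lemma 3 gives $a\in\mathbb C^p$ with $|a-z|\le1/K$ and $|P(a)|\ge K^{-\rho_0K}$. Every point $y$ of the cube satisfies $|y_i-a_i|\le2/K$.

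Replace the coordinates of $a$ by those of $y$ one at a time. At step $i$, apply (8) with $\rho=(6A_1)^{i-1}\rho_0$ to

$$\pi(\zeta)=P(y_1,\dots,y_{i-1},a_i+\zeta,a_{i+1},\dots,a_p).$$

The required upper bound holds by (7), since $(2+\log K)^K\le K^{\rho_0K}$. The required lower bound on $|\pi(0)|$ is the conclusion of the preceding step. For fixed $y_1,\dots,y_{i-1}$, the step excludes a set of $y_i$ of length at most $2K^{1-A_1}$.

After $p$ steps, $|P(y)|\ge K^{-\delta K}$ outside a subset of the cube of volume at most $2pK^{1-A_1}$. Summing over cubes gives $\operatorname{vol}E_P\le2pK^{p+2-A_1}\le K^{-A}$. ∎

### B.3 Time spent in a small set

**Lemma 5.** *Let $c=c_0+\xi$ be as in Theorem 3. There is $\kappa>0$ such that, for all small $a>0$, every integer $j$, and every Borel set $E\subset[0,1]\times\mathbb R^q$ of volume at most $a$,*

$$\mathbb P\Big(\operatorname{Leb}\{t\in[0,1]:(t,c(j+t))\in E\}\ge\tfrac13\Big)\le\exp(-a^{-\kappa}).$$

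*Proof.* We begin with the standard local nondeterminism bound. Let a coordinate $\xi_1$ have spectral density $\mathsf s$. Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and write $\chi(Lx)=\int\hat\chi_L(\omega)e^{i\omega x}d\omega$. For points $x_l$ at distance at least $1/L$ from $x$, and any real coefficients $a_l$,

$$1=\int\hat\chi_L(\omega)\Big(1-\sum_la_le^{i\omega(x_l-x)}\Big)d\omega.$$

Cauchy–Schwarz gives

$$1\le\operatorname{Var}\Big(\xi_1(x)-\sum_la_l\xi_1(x_l)\Big)\int\frac{|\hat\chi_L|^2}{\mathsf s},$$

and the last integral is at most $CL^s$. So there is $\nu>0$ with the following property. On any finite grid of spacing $1/L$, with $L\ge2$, each value of $c$ has conditional density at most $L^\nu$ given the earlier values.

Remove from $E$ the vertical slices of measure greater than $\sqrt a$, and call the rest $E'$. The removed values of $t$ have measure at most $\sqrt a\le1/12$. On the event in the lemma, the curve therefore spends time at least $1/4$ in $E'$.

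Put $\kappa=1/(4\nu)$ and $L=\lfloor a^{-\kappa}\rfloor$. For an offset $y\in[0,1/L)$, let $J(y)$ count the points $t=y+i/L$, $0\le i<L$, at which $(t,c(j+t))\in E'$. Each point is counted with conditional probability at most $L^\nu\sqrt a\le a^{1/4}$. Hence

$$\mathbb P(J(y)\ge L/8)\le2^La^{L/32}.$$

The time spent in $E'$ is the average of $J(y)/L$ over offsets. If it is at least $1/4$, then $J(y)\ge L/8$ for at least one eighth of the offsets. By Markov's inequality, this has probability at most $8\cdot2^La^{L/32}$, which is at most $\exp(-a^{-\kappa})$ for small $a$. ∎

### B.4 Proof of Theorem 3

Fix $\delta>0$ and apply Lemma 4 with $A=\max\{1,(p+3)/\kappa\}$. For large $K$, choose two deterministic nets in the norm $\|\cdot\|$.

- $\mathcal P$ is a $K^{-2\delta K}$-net of the unit sphere of polynomials of degree at most $K$. It has size at most $(3K^{2\delta K})^{2(K+1)^p}\le\exp(K^{p+2})$.
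- $\mathcal Q$ is a $K^{-2}$-net of the unit sphere of polynomials of degree at most $k'$. It has size at most $K^C$, where $C=C(k',p)$.

For each $P'\in\mathcal P$, fix a polynomial $Q$ and a set $E_{P'}$ from Lemma 4. For each $Q'\in\mathcal Q$, put

$$D_{Q'}=\{z\in R_K:|Q'(z)|\le2/K\}.$$

By equivalence of norms, the real or imaginary part of $Q'$ has supremum on $[0,1]^p$ bounded below in terms of $k'$ and $p$. The Remez inequality on $R_K$ then gives

$$\operatorname{vol}D_{Q'}\le C(\log K)^qK^{-1/k'}\le K^{-1/(2k')}.$$

By Lemma 5, the probability that the curve spends time at least $1/3$ in one of these sets, in some window $|j|\le K^2$, is at most

$$(2K^2+1)\Big[\exp(K^{p+2}-K^{p+3})+K^C\exp\big(-K^{\kappa/(2k')}\big)\Big].$$

This is summable in $K$. By Borel–Cantelli, almost surely the event occurs for only finitely many $K$.

Take any larger $K$, a window $|j|\le K^2$ on which $|c|\le\log K$, and any $P$ with $\deg P\le K$ and $\|P\|=1$. Let $P'\in\mathcal P$ approximate $P$, let $Q$ be the polynomial attached to $P'$, and let $Q'\in\mathcal Q$ approximate $Q$. By (7), on $R_K$ we have

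$$|P-P'|\le\tfrac12K^{-\delta K},\qquad|Q-Q'|\le1/K.$$

For a set of $t$ of measure at least $1/3$, the point $z=(t,c(j+t))$ lies outside both $E_{P'}$ and $D_{Q'}$. At such a point $|Q(z)|\ge1/K$, so $|P'(z)|\ge K^{-\delta K}$ and $|P(z)|\ge\frac12K^{-\delta K}$. Integrating $|P|^2$ gives

$$\lambda_{\min}(G_j)\ge K^{-2\delta K}/12. \tag{9}$$

Almost surely this conclusion holds for every positive rational $\delta$.

(a) The supremum of $|\xi|$ on a unit interval has Gaussian tails, by Fernique's theorem. Stationarity and Borel–Cantelli give $|c(x)|=O(\sqrt{\log|x|})$ almost surely. So for large $K$, (9) holds in every window $|j|\le K^2$, and $c$ is thick.

(b) For any continuous $c_0$, (9) eventually holds in the window $j=0$. Suppose a nonzero $F\in\mathcal E$ vanishes on the graph. Let $P_K$ be its Taylor polynomial of degree $K$ at the origin. The coefficient norm of $P_K$ is eventually bounded below.

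Cauchy's estimates on polydiscs of radius $\sqrt r$ bound the degree-$r$ coefficients of $F$ by $C^{r+1}r^{-r/2}$. Hence $|P_K|=|P_K-F|\le K^{-K/2+o(K)}$ on the graph over $[0,1]$. This contradicts (9) with $\delta=1/4$. So $F\equiv0$, and every dose is determined. ∎

## Appendix C: Proof of the lower bound for analytic curves

We build an auxiliary polynomial by the classical dimension count and feed it to Lemma 2. Below, $a,C>0$ denote constants that do not depend on $K$.

*The polynomial.* Let $c_1$ be a nonconstant coordinate of $c$. Cover $[-K^{2/3},K^{2/3}]$ by $J\le CK^{2/3}$ intervals of radius $s_0/4$, and put $\ell=\lfloor K^2/(2J)\rfloor$.

Real polynomials $P(x,\gamma_1)$ of degree at most $K$ form a space of dimension greater than $K^2/2$. So there is one, $P_K$, with unit coefficient norm, such that $P_K(x,c_1(x))$ vanishes to order $\ell$ at every centre. This function is at most $K^{CK}$ on the discs of radius $s_0/2$ about the centres. By the Schwarz lemma, for large $K$,

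$$|P_K(x,c_1(x))|\le K^{CK}2^{-\ell}\le\exp(-aK^{4/3})\qquad\text{for }|x|\le K^{2/3}. \tag{10}$$

*Two models.* Start from the model with trivial $W$, $d=\epsilon=0$, $g=I$, $\sigma=1$ and $\mu=1/2$. Apply Lemma 2 with

$$R=2,\qquad A=1,\qquad F=P_K^2,\qquad N=(K+1)^2K!.$$

The noise level $\tau$ does not depend on $K$ or $c$. Both models therefore lie in one class $\mathcal M(c,\Gamma)$, with $\Gamma$ depending only on $q$. Their experimental laws are identical.

The total variation distance between their laws of $(X,M,Y)$ is at most the mean absolute value of (5) at $x=X$. That quantity is always at most one, and it is bounded using (10) when $|X|\le K^{2/3}$. Since $X$ is standard Gaussian, the distance is at most $C\exp(-aK^{4/3})$. With $K=\lceil(\log n)^{4/5}\rceil$, this is $o(1/n)$.

*Separation of the targets.* By (5), for each $x_0$,

$$\theta'(x_0)-\theta(x_0)\ge\frac aN\,\pi_K(c_1(x_0)),\qquad\pi_K(\gamma)=\int_0^1P_K(x,\gamma)^2dx.$$

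The orthonormal Legendre polynomials on $[0,1]$ of degree at most $K$ have coefficients bounded by $e^{CK}$. Hence $\sup_{[0,1]}\pi_K\ge\iint_{[0,1]^2}P_K^2\ge e^{-CK}$.

Apply the Remez inequality to $\pi_K$, which has degree at most $2K$, on a bounded interval containing $[0,1]$ and the range of $c_1$. The subset where $\pi_K<K^{-6K}$ has measure at most $CK^{-3}$. By Borel–Cantelli, almost every $\gamma$ in the interval satisfies $\pi_K(\gamma)\ge K^{-6K}$ for all large $K$.

A nonconstant analytic function pulls null sets back to null sets. So for almost every $x_0$ and all large $n$, the two targets differ by at least

$$K^{-CK}\ge\exp\big(-C'(\log n)^{4/5}\log\log n\big).$$

The laws of the full data under the two models are at total variation distance $o(1)$. Le Cam's two-point bound then gives a worst-case mean squared error of at least a constant times the square of this gap. For large $n$, this exceeds $\exp(-(\log n)^{9/10})$. ∎
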